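# A Deterministic 1/2-Approximation for Unconstrained Submodular Maximization in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double-Greedy maximizes a non-negative submodular function of $d$ items within the optimal ratio $1/2$ using $O(d)$ value queries, but only in expectation. Its known derandomization uses $O(d^2)$ queries. We introduce *Double-Greedy - Rehearse-then-Commit* (DG-RTC), a deterministic algorithm that uses $O(d\log^{18}d)$ queries and arithmetic operations and always achieves the ratio $1/2+1/(12d)$. The constant $1/2$ is optimal, and the number of queries is optimal up to logarithmic factors, even among randomized algorithms. The main tool is a rounding rule that replaces the coin tosses of Double-Greedy with an exponentially small error. In particular, a deterministic bandit learner with exact rewards needs only $\tilde O(d)$ rounds before committing to a single set worth at least half of the optimum.

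## 1 Introduction

### 1.1 Context and problem formulation

Unconstrained submodular maximization (USM) asks for a subset of a ground set that maximizes a non-negative submodular function. It contains maximum cut and maximum directed cut. The randomized Double-Greedy algorithm (DG) of Buchbinder et al. (2012) achieves the ratio $1/2$ in linear time, and any better constant requires exponentially many queries (Feige et al., 2011). However, the guarantee of DG is an average over its coin tosses. A given run may fall short of it.

This matters to a learner that explores and then commits. In their study of USM with bandit feedback, Zhou et al. (2024) observe that the best of $k$ independent runs of DG has ratio $1/2-\log(1/\delta)/k$ with probability $1-\delta$. Their own learner keeps sampling sets after exploration ends. It pays for the resulting fluctuations, and for the noise, out of the slack in the analysis of DG. That slack vanishes when the two marginal gains of an item are equal. Their regret bound is then polynomial in the horizon, even if rewards are noiseless.

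This raises a basic question: *how many evaluations are needed to find a set that is certainly worth half of the optimum?* The best previous answer that we know of is $O(d^2)$. It is due to Buchbinder and Feldman (2018), who ask whether the number of queries can be reduced.

**Problem formulation and assumptions.** Let $\mathcal D$ be a set of $d\ge2$ items, let $f:2^{\mathcal D}\to\mathbb R$ be submodular, and let $A^*$ maximize $f$. The function is accessed through value queries. Running time counts queries, comparisons and arithmetic operations. As in the linear-time bound for DG, a set is passed to the oracle by reference.

**Bandit feedback.** In the model of Zhou et al. (2024), $f$ is non-negative. A learner that plays a set $A$ observes $f(A)$ plus a noise that is centered and $\sigma^2$-sub-Gaussian given the past. The $1/2$-approximate regret $R_T$ is the sum of $\frac12f(A^*)-f(A)$ over the first $T$ sets played.

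### 1.2 Contributions

We show that randomness saves at most logarithmic factors in reaching the optimal ratio for USM (Theorem 1).

| Algorithm | Ratio | Holds | Queries |
|---|---|---|---|
| Deterministic DG (Buchbinder et al., 2012) | $1/3$ | always | $O(d)$ |
| DG (Buchbinder et al., 2012) | $1/2$ | in expectation | $O(d)$ |
| Repeated DG (Zhou et al., 2024) | $1/2-\varepsilon$ | with probability $1-\delta$ | $O(d\log(1/\delta)/\varepsilon)$ |
| Buchbinder and Feldman (2018) | $1/2$ | always | $O(d^2)$ |
| **DG-RTC** | $1/2+1/(12d)$ | **always** | $O(d\log^{18}d)$ |

We deduce a deterministic explore-then-commit learner (Corollary 1) and a deterministic nearly linear time $3/4$-approximation for submodular welfare with two bidders (Corollary 2). The improvement is asymptotic: our constants and logarithmic exponent are large, and we have not optimized them.

### 1.3 Related works

**Deterministic USM.** Local search gives the ratio $1/3-\varepsilon$ (Feige et al., 2011), which Dobzinski and Mor (2015) raise to $2/5-\varepsilon$. Huang and Borodin (2014) rule out $1/2$ for a class of deterministic algorithms resembling DG. Feldman (2017) obtains $1/2$ in deterministic linear time when $f$ is symmetric.

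The closest work is Buchbinder and Feldman (2018). They maintain an explicit distribution over states of DG and update it by an extreme point of a linear program, which may add a state for every item. They suggest trading accuracy for speed by not creating states of small probability, and a $(1/2-\varepsilon)$-approximate variant with $O(d/\varepsilon)$ queries is credited to them in later work. Recovering the ratio $1/2$ from such a variant by our final step would take $\varepsilon$ of order $1/d$, which is quadratic again. We borrow their explicit distribution and their two inequalities per item.

**The slack of Double-Greedy.** The analysis of DG leaves a slack that is quadratic in the difference between the two marginal gains. Zhou et al. (2024) base their notion of hardness on it. It also appears in the parallel algorithms of Li et al. (2020) and of Ene and Nguyen (2026). The latter combine it with geometrically weighted iterates to obtain $1/2-\varepsilon$ in expectation, with $O(d/\varepsilon+d\log d)$ queries. We also use geometric weights, here to express a probability through simultaneous integral decisions.

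**Online and bandit USM.** DG has been adapted to full-information feedback (Roughgarden and Wang, 2018; Harvey et al., 2020) and to bandit feedback (Niazadeh et al., 2021; Fourati et al., 2023; Zhou et al., 2024). All of these learners are randomized.

**Other tools.** We use decreasing thresholds (Badanidiyuru and Vondrák, 2014), a ball-growing stopping rule (Awerbuch, 1985), and conditional expectations (Alon and Spencer, 2000). Removing a small error by partial enumeration is also standard (see Călinescu et al., 2011).

## 2 Preliminary

### 2.1 Submodularity

**Definition 1 (Submodularity).** A function $f$ is *submodular* if $f(S\cup\{i\})-f(S)\ge f(S'\cup\{i\})-f(S')$ whenever $S\subseteq S'$ and $i\notin S'$.

A *box* is a pair $B=(X,Y)$ with $X\subseteq Y\subseteq\mathcal D$. The items of $Y\setminus X$ are *free*. For a free item $i$, put
$$\alpha_i=f(X\cup\{i\})-f(X),\qquad \beta_i=f(Y\setminus\{i\})-f(Y).$$
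The *size* of $i$ in $B$ is $\max\{\alpha_i,\beta_i\}$. Submodularity gives
$$-\beta_i\le f(S\cup\{i\})-f(S)\le\alpha_i\qquad\text{for }X\subseteq S\subseteq Y\setminus\{i\}.\tag{1}$$
In particular $\alpha_i+\beta_i\ge0$, and sizes are non-negative.

A free item can be *decided* in two ways. *Accepting* it adds it to $X$, with *gain* $\alpha_i$. *Rejecting* it removes it from $Y$, with gain $\beta_i$. A decision is *greedy* if its gain equals the size of the item. By submodularity, deciding one item never increases $\alpha_i$, $\beta_i$ or the size of another item $i$.

### 2.2 Double-Greedy for USM

DG starts from $(\emptyset,\mathcal D)$ and decides the items in turn. It accepts $i$ with probability $(\alpha_i)_+/((\alpha_i)_++(\beta_i)_+)$, where $x_+=\max\{x,0\}$. Its analysis follows the potential
$$\Phi(X,Y)=f\big((A^*\cup X)\cap Y\big)+\tfrac12\big(f(X)+f(Y)\big),$$
which equals $2f(X)$ once $X=Y$.

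**Lemma 1 (Buchbinder et al., 2012).** *Deciding a free item $i$ changes $\Phi$ by at least the following amount.*

| | $i\in A^*$ | $i\notin A^*$ |
|---|---|---|
| accept | $\alpha_i/2$ | $\alpha_i/2-\beta_i$ |
| reject | $\beta_i/2-\alpha_i$ | $\beta_i/2$ |

*In particular, a greedy decision lowers $\Phi$ by at most half of the size of the item.*

*Proof.* The second term of $\Phi$ changes by half of the gain. The set $(A^*\cup X)\cap Y$ is unchanged if the decision agrees with $A^*$. Otherwise it gains or loses $i$, and (1) applies. ∎

## 3 Deterministic algorithm: *Double-Greedy - Rehearse-then-Commit* (DG-RTC)

### 3.1 Algorithms presentation

**Parameters.** Let $L$ be the least positive integer such that
$$2^L\ge72LN,\qquad\text{where}\quad K=2^{23}L^5,\quad m=2^{10}LK,\quad N=4Kmd.\tag{2}$$
Then $L=O(\log d)$ and $N=O(dL^{11})$. Let $h$ be the largest size in the box $(\emptyset,\mathcal D)$. It bounds all sizes in all boxes. Define the thresholds
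$$\lambda_v=h\Big(1-\frac1{8L}\Big)^v,\qquad v=0,1,2,\dots$$

**Branches and slots.** The algorithm maintains a collection of *branches*. A branch $j$ has a box $B_j$ and a *level* $k\in\{0,\dots,L\}$, and its *weight* is $w_j=2^{-k}$. The weights always sum to $1$.

A *slot* is a branch together with one of its free items. The size of the slot is the size of that item in that branch. A branch without slots is *finished*. It keeps its weight but takes no further part, and "the branches of level $k$" means the unfinished ones.

**Main procedure.** The levels are emptied in order, one per *stage*. During stage $\ell$, each slot of level $\ell$ is either *active* or *frozen*. Frozen slots are postponed to later stages.

> **Algorithm 1 (DG-RTC).** If $h=0$, return $\emptyset$. Otherwise take an item of size $h$ in $(\emptyset,\mathcal D)$, and form the two boxes obtained by accepting it and by rejecting it. Run the following procedure on each of them, and return the better result.
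>
> **Solve**$(B)$:
> 1. Start with one branch, with box $B$ and level $0$.
> 2. For $\ell=0,\dots,L-1$, run stage $\ell$:
>    - (a) Mark all slots of level $\ell$ active, and set $u=0$.
>    - (b) While $u<8L^2$, run a phase (Algorithm 2).
>    - (c) Decide the remaining active slots greedily, one at a time.
>    - (d) Replace each branch of level $\ell$ by two copies of level $\ell+1$.
> 3. Decide all slots of level $L$ greedily, one at a time.
> 4. Return the set $X$ of largest value among the finished branches.

**Phases.** A phase first makes tentative decisions on scratch copies. It uses them to choose a few branches to break into lighter copies, and only then makes real decisions.

> **Algorithm 2 (Phase).** Set $\theta=\lambda_u$.
>
> 1. **Rehearse.** Make a scratch copy of each branch of level $\ell$, and run *passes* $v=u+1,u+2,\dots$ on these copies. Pass $v$ does the following for each item $i$ in turn.
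>    - List the active slots of $i$ that, in the scratch copies, are undecided and have size greater than $\lambda_v$.
>    - Cut the list into *bundles* of exactly $m$ slots and a *remainder* of fewer than $m$ slots.
>    - Decide the slots of the bundles greedily in the scratch copies.
>
>    Let $n_v$ be the total number of bundles formed in the passes up to $v$. If $n_{u+1}=0$, stop after the first pass and call the phase *void*. Otherwise stop after pass $t+2$, where $t$ is the first of $u+1,u+3,\dots$ with $n_{t+2}\le2n_t$. We call $t$ the *index* of the phase.
>
>    Freeze the remainders of the last pass and discard the scratch copies. If the phase is void, increase $u$ by one and end the phase.
>
> 2. **Recruit.** Keep the $n=n_t$ bundles of the passes up to $t$. Write a bundle as $(i,J)$, where $i$ is its item and $J$ its set of $m$ branches. Compute a set $H$ of branches of level $\ell$ by Lemma 3. Replace each branch of $H$ by one copy at each level $\ell+1,\dots,L$, called its *helpers*, and one spare copy at level $L$.
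>
> 3. **Commit.** For each kept bundle $(i,J)$ in turn, test the following conditions in the current branches.
>    - (T1) Item $i$ has size greater than $\lambda_{t+1}$ in at least $m/2$ branches of $J\setminus H$.
>    - (T2) At each level $k>\ell$, item $i$ has size greater than $\theta/4$ in at least $32$ helpers of branches of $J\cap H$.
>
>    If both hold, call Algorithm 3 on $m/2$ such branches and $32$ such helpers per level. Otherwise skip the bundle.

All active slots have size at most $\lambda_u$ throughout a stage. This is true when $u=0$. Moreover, $u$ increases only after a void phase, which makes no tentative decision and therefore freezes every active slot of size greater than $\lambda_{u+1}$. Also, a slot belongs to at most one bundle of a phase. So it and its copies are still undecided when that bundle is tested.

**Rounding.** The last subroutine decides one item in many branches at once.

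> **Algorithm 3 (Round).** The input is an item $i$, together with $m/2$ branches of level $\ell$ and $32$ branches of each level $k>\ell$.
>
> 1. Keep $m/4$ branches of level $\ell$ that all have $\alpha_i\ge\beta_i$, or that all have $\beta_i\ge\alpha_i$. Leave the other branches of level $\ell$ untouched. In the second case, exchange $\alpha$ with $\beta$ and acceptance with rejection in the steps below.
> 2. For each participating branch $j$, put
> $$a_j=w_j\,\alpha_i(B_j)_+,\quad b_j=w_j\,\beta_i(B_j)_+,\quad s_j=a_j+b_j,\quad e_j=a_j-b_j.$$
> For signs $q_j\in\{-1,+1\}$, define the *imbalance*
> $$I(q)=\sum_{q_j=+1}b_j-\sum_{q_j=-1}a_j.$$
> 3. Sort the branches by non-increasing $e_j/s_j$. Find the shortest nonempty prefix for which the signs $+1$ on the prefix and $-1$ elsewhere give $I\ge0$, and take these signs. The last branch $p$ of the prefix is the *pivot*. Put $\mu=e_p/s_p$ and $g_j=e_j-\mu s_j$.
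> 4. Let $F$ consist of the pivot and, at each level $k>\ell$, the $8$ branches with smallest $|g_j|$. Break ties in favor of the pivot.
> 5. Reset $q_j=-1$ on $F$. Scan $F$ by non-decreasing level, and change $q_j$ to $+1$ whenever this keeps $I(q)\le0$.
> 6. Accept $i$ where $\beta_i<0$ and reject it where $\alpha_i<0$. In every other participating branch, accept if $q_j=+1$ and reject if $q_j=-1$.

### 3.2 Rounding with exponential accuracy: the key idea

This subsection gives intuition only. The algorithm does not know whether $i\in A^*$, so it must protect both columns of Lemma 1. Suppose it has $M$ branches of equal weight, each with $(\alpha_i,\beta_i)=(1+\frac1{4M},1)$. Every integral choice then leaves a deficit of order $1/M$ in one column. We can only afford a relative error of order $1/d$, so equal weights lead back to $d$ branches and $d^2$ queries.

Helpers of weights $2^{-\ell-1},\dots,2^{-L}$ act as binary digits and cancel the imbalance up to order $2^{-L}$. Some helpers have to take an unfavorable decision to do so. Algorithm 3 uses only the cheapest quarter of each level for this, and the other branches pay for it.

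The difficulty is that helpers drift away from the branches they were copied from. An item can remain large at level $\ell$ and become negligible in the helpers. The rehearsal guards against this. By submodularity, items that had large gains *one after the other* cannot all become small after only a few decisions (Lemma 2). A small set of helpers therefore lasts long enough to make substantial progress.

Finally, an item that is large in too few branches is postponed. Different branches thus decide the items in different orders. There may eventually be more than $d$ branches, but their total number of slots stays nearly linear.

## 4 Theoretical guarantees for DG-RTC

### 4.1 Approximation and running time

Write $\bar f=\frac12\big(f(\emptyset)+f(\mathcal D)\big)$.

**Theorem 1.** *For every submodular $f:2^{\mathcal D}\to\mathbb R$, the deterministic algorithm DG-RTC uses $O(d\log^{18}d)$ queries and operations, and returns a set $S$ with*
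$$f(S)\ge\Big(\frac12+\frac1{12d}\Big)f(A^*)+\Big(\frac12-\frac1{12d}\Big)\bar f.$$
*In particular, if $f\ge0$, then $f(S)\ge\big(\frac12+\frac1{12d}\big)f(A^*)$.*

**Remark 1.** For every fixed $\varepsilon>0$, the ratio $1/2+\varepsilon$ requires exponentially many queries (Feige et al., 2011), and the ratio $1/4+\varepsilon$ requires $\Omega(d/\log d)$ queries (Li et al., 2022). Both bounds apply to randomized algorithms. The deterministic query complexity of $1/2$-approximate USM is therefore $\tilde\Theta(d)$.

### 4.2 Consequences

Let $Q=O(d\log^{18}d)$ be the query bound of Theorem 1. Both corollaries are proved in Appendix D.

**Corollary 1.** *In the bandit model, let $\tau\ge1$ be an integer and $\delta\in(0,1)$. There is a deterministic learner that commits, after at most $\tau Q$ rounds, to a single set $S$ such that, with probability at least $1-\delta$,*
$$f(S)\ge\Big(\frac12+\frac1{12d}\Big)f(A^*)-d^2\sigma\sqrt{\frac{2\log(2Q/\delta)}{\tau}}.$$
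*If $\sigma=0$ and $\tau=1$, then at most $Q$ rounds have reward below $f(A^*)/2$, and $R_T\le Qf(A^*)/2$ for every $T$, with certainty.*

No hardness parameter appears in these bounds. We do not claim that the dependence on $d$ is tight when $\sigma>0$.

**Corollary 2.** *For two bidders with non-negative monotone submodular valuations on $d$ items, an allocation with at least $\frac34+\frac1{24d}$ of the optimal welfare can be found deterministically with $O(d\log^{18}d)$ queries and operations.*

The constant $3/4$ is optimal for polynomially many value queries (Mirrokni et al., 2008).

## 5 Analysis of DG-RTC

**Outline of the proof.** Section 5.1 shows that each call to Algorithm 3 loses an exponentially small amount of potential. Section 5.2 shows that each non-void phase reduces a second potential by a factor $1-\Omega(L^{-2})$. This bounds the numbers of phases and slots (Section 5.3). The initial enumeration then pays for the total loss (Section 5.4). If $h=0$, then $f$ is constant by (1) and the theorem is immediate, so we assume $h>0$.

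**Template bound.** Consider a run of Solve$(B)$, and let $\bar\Phi=\sum_jw_j\Phi(B_j)$, where the sum includes finished branches. Replacing a branch by copies preserves both the total weight and $\bar\Phi$. At the end $\bar\Phi=2\sum_jw_jf(X_j)$. The returned set $S$ therefore satisfies
$$2f(S)\ge\Phi(B)-(\text{total decrease of }\bar\Phi\text{ caused by real decisions}).\tag{3}$$

### 5.1 Rounding one item

The following proposition is proved in Appendix A.

**Proposition 1.** *Suppose that $i$ has size in $(\theta/4,\theta]$ in every input branch of Algorithm 3. Then the call lowers $\bar\Phi$ by at most $3\theta2^{-L}$, and at least $m/24$ of its decisions at level $\ell$ are greedy.*

### 5.2 Progress of a phase

Progress is measured by how much gain above a given price is still available.

**Definition 2 (Surplus).** For a box $B=(X,Y)$, a set $V$ of free items and $\lambda\ge0$, let
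$$\rho_\lambda(B,V)=\max_{S\subseteq V}\big[f(X\cup S)-f(X)-\lambda|S|\big]+\max_{S\subseteq V}\big[f(Y\setminus S)-f(Y)-\lambda|S|\big].$$

The algorithm never computes this quantity. The next three statements are proved in Appendix B.

**Lemma 2.**

*(a) The surplus is non-negative and non-decreasing in $V$. It is zero if all items of $V$ have size at most $\lambda$.*

*(b) If $B'$ is obtained from $B$ by deciding an item $i\in V$ of size at most $\theta$, with gain $\gamma$, then*
$$(\gamma-\lambda)_+\le\rho_\lambda(B,V)-\rho_\lambda(B',V\setminus\{i\})\le3\theta.$$

*(c) Let $\lambda>\lambda'\ge0$, and consider two sequences of decisions starting from the same box. Suppose the first decides every item of a set $E$ with gain at least $\lambda$, possibly among other items. Suppose the second consists of $\nu$ decisions on items of size at most $\theta$, and leaves every item of $E$ free with size at most $\lambda'$. Then*
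$$|E|\le\frac{3\theta\nu}{\lambda-\lambda'}.$$

Call a bundle $(i,J)$ *balanced* if $64\le|J\cap H|\le192$.

**Lemma 3.** *Suppose that level $\ell$ has at most $N$ slots. Given the $n\ge1$ kept bundles, one can compute deterministically, with $O(N)$ operations, a set $H$ of branches of level $\ell$ such that:*

- *the branches of $H$ have at most $256N/m$ slots in total, frozen ones included;*
- *at least $n/2$ bundles are balanced.*

During stage $\ell$, let $V_j$ be the set of items whose slots in branch $j$ are active, and put
$$\Psi_v=\sum_{j\text{ of level }\ell}\rho_{\lambda_v}(B_j,V_j).$$
No branch enters level $\ell$ during this stage, and real decisions at this level concern active slots only. By Lemma 2(a) and (b), every $\Psi_v$ is non-increasing during the stage.

**Proposition 2.** *Suppose that level $\ell$ has at most $N$ slots, and consider a non-void phase of index $t$.*

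*(a) The phase makes at most $2L+1$ passes, and all its calls to Algorithm 3 satisfy the hypothesis of Proposition 1.*

*(b) At the end of its first step, $\lambda_{t+2}\le\Psi_{t+2}\le6N\lambda_{t+2}$.*

*(c) The rest of the phase multiplies $\Psi_{t+2}$ by at most $1-2^{-19}L^{-2}$.*

### 5.3 Number of phases and slots

A level *receives* the slots of each branch created at that level. The following proposition is proved in Appendix C.

**Proposition 3.** *During a run of Solve, each stage has at most $K$ phases, and each level receives at most $N$ slots in total. The run uses $O(L^2KN)=O(d\log^{18}d)$ queries and operations.*

**Template bound.** Three kinds of events can lower $\bar\Phi$.

- A call to Algorithm 3 loses at most $3h2^{-L}$, by Propositions 1 and 2(a).
- A decision in step 2(c) of Solve concerns a slot of size at most $\lambda_{8L^2}\le h2^{-L}$. It loses at most $h2^{-L}$ by Lemma 1.
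- A decision in step 3 of Solve concerns a branch of weight $2^{-L}$. It also loses at most $h2^{-L}$.

Each event decides at least one slot, so there are at most $(L+1)N\le2LN$ events. By (2) and (3),
$$2f(S)\ge\Phi(B)-6LNh2^{-L}\ge\Phi(B)-\frac h{12}.\tag{4}$$

### 5.4 Paying for the rounding error

*Proof of Theorem 1.* The running time follows from Proposition 3.

Let $i$ be the item chosen at the start of Algorithm 1. By the symmetry of Lemma 1, we may assume $\alpha_i=h$. If $i\in A^*$, accepting $i$ raises $\Phi$ by at least $h/2$. If $i\notin A^*$, one of the two decisions raises $\Phi$ by at least
$$\max\Big\{\frac h2-\beta_i,\ \frac{\beta_i}2\Big\}\ge\frac13\Big(\frac h2-\beta_i\Big)+\frac23\cdot\frac{\beta_i}2=\frac h6.$$
Since $\Phi(\emptyset,\mathcal D)=f(A^*)+\bar f$, inequality (4) shows that the better of the two outputs satisfies
$$2f(S)\ge f(A^*)+\bar f+\frac h{12}.$$
By (1), $f(A^*)-f(\emptyset)\le|A^*|h$ and $f(A^*)-f(\mathcal D)\le(d-|A^*|)h$. Adding these gives $h\ge2(f(A^*)-\bar f)/d$. Substituting this bound proves the theorem. ∎

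## 6 Concluding remarks

The optimal ratio for USM can be reached on every run in nearly linear time. The algorithm rounds the probabilities of DG with exponential accuracy, and lets each branch postpone the items that it cannot yet balance.

It remains open whether $O(d)$ queries suffice deterministically, or whether some logarithmic overhead is necessary. A version with practical constants would also be of interest. For noisy rewards, Corollary 1 treats the algorithm as a black box, and a direct analysis might give a better dependence on $d$.

## Appendix A. Proof for the rounding rule

*Proof of Proposition 1.* The exchange in step 1 swaps the two columns of Lemma 1. We bound both columns, so we may assume that the $m/4$ kept branches of level $\ell$ have $\alpha_i\ge\beta_i$. The hypothesis on sizes gives
$$\frac{w_j\theta}4<s_j\le2w_j\theta,\qquad|e_j|\le s_j,\qquad|\mu|\le1,\qquad|g_j|\le2s_j.\tag{5}$$

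**The change in potential.** Define
$$\Delta^+=\sum_{q_j=+1}\frac{a_j}2+\sum_{q_j=-1}\Big(\frac{b_j}2-a_j\Big),\qquad \Delta^-=\sum_{q_j=+1}\Big(\frac{a_j}2-b_j\Big)+\sum_{q_j=-1}\frac{b_j}2.$$
We claim that $\bar\Phi$ changes by at least $\Delta^+$ if $i\in A^*$, and by at least $\Delta^-$ otherwise.

For a branch with $\alpha_i,\beta_i\ge0$, this is Lemma 1. A branch with $\beta_i<0$ has $b_j=0$ and accepts, so it contributes at least $a_j/2$ in either case. This is at least its term in $\Delta^+$ or $\Delta^-$, whatever $q_j$ is. Branches with $\alpha_i<0$ are symmetric.

Put $G=\sum_jq_je_j$. Direct calculation gives
$$\Delta^++\Delta^-=G,\qquad\Delta^+-\Delta^-=I=\frac12\sum_j(q_js_j-e_j).$$
Thus $\bar\Phi$ changes by at least $(G-|I|)/2$.

**The imbalance.** Changing $q_j$ from $-1$ to $+1$ raises $I$ by $s_j$. We have $I\le0$ when all signs are $-1$, and $I\ge0$ when all are $+1$. So the pivot exists. Moreover, the signs of step 3 give $I\ge0$, and give $I\le0$ once $q_p$ is changed to $-1$. Since $p\in F$, setting all of $F$ to $-1$ gives $I\le0$, and setting all of $F$ to $+1$ gives $I\ge0$.

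Step 5 therefore starts with $I\le0$ and maintains this. If it changes every sign in $F$, it ends with $I=0$. Otherwise let $j$ be the last branch whose sign is left at $-1$, and let $k$ be its level. When $j$ was scanned, $I>-s_j\ge-2\theta2^{-k}$. Afterwards, eight signs were changed at each level $k+1,\dots,L$. By (5), this raised $I$ by at least $2\theta(2^{-k}-2^{-L})$. In both cases the final signs satisfy
$$-2\theta2^{-L}\le I\le0.\tag{6}$$

**The slack.** Substituting $e_j=g_j+\mu s_j$ and $\sum_jq_js_j=2I+\sum_je_j$ gives
$$G=\sum_j(q_j+\mu)g_j+\mu^2\sum_js_j+2\mu I.\tag{7}$$
(For a single branch of weight one, the middle term is $(a_j-b_j)^2/(a_j+b_j)$, the quantity behind the DG-gap of Zhou et al. (2024).)

We show that the first two terms of (7) have a non-negative sum. Outside $F$ the signs are those of step 3, so $q_jg_j=|g_j|$ and the summand is at least $(1-|\mu|)|g_j|\ge0$. Inside $F$ the summand is at least $-(1+|\mu|)|g_j|$. The pivot has $g_p=0$, and it is the only possible member of $F$ at level $\ell$.

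- *Case $|\mu|\le1/2$.* At each level $k>\ell$, the $24$ branches outside $F$ contribute at least $\frac12|g_j|$ each, and the $8$ branches in $F$ contribute at least $-\frac32|g_j|$ each. The latter have the smallest values of $|g_j|$ at their level, so the total for the level is non-negative. The total for level $\ell$ is also non-negative.
- *Case $|\mu|>1/2$.* By (5), each member of $F$ at a level $k>\ell$ contributes at least $-4s_j\ge-8\theta2^{-k}$. Their total is at least $-64\theta2^{-\ell}$. The branches of level $\ell$ alone give $\mu^2\sum_js_j\ge\frac14\cdot\frac m4\cdot\frac{\theta2^{-\ell}}4$, which is at least $64\theta2^{-\ell}$ because $m\ge4096$.

Hence $G\ge-2|I|$. By (6), $\bar\Phi$ changes by at least $-\frac32|I|\ge-3\theta2^{-L}$.

**Greedy decisions.** Let $x$ be the number of branches of level $\ell$ with $q_j=+1$. These branches have $\alpha_i\ge\beta_i$ and $\alpha_i>0$, so they accept, and this is greedy.

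Every participating branch of level $\ell$ has $b_j\le\theta2^{-\ell}$ and $a_j>\theta2^{-\ell}/4$. The $b_j$ of all the other levels sum to at most $32\theta2^{-\ell}$. Using (6) and $L\ge\ell+1$,
$$-1\le\frac{I}{\theta2^{-\ell}}\le x+32-\frac14\Big(\frac m4-x\Big).$$
Therefore $x\ge m/20-27\ge m/24$. ∎

## Appendix B. Proofs for the progress of a phase

### B.1 The surplus

*Proof of Lemma 2.* (a) Taking $S=\emptyset$ shows non-negativity, and monotonicity in $V$ is clear. By (1), the two brackets in Definition 2 are at most $\sum_{i\in S}(\alpha_i-\lambda)$ and $\sum_{i\in S}(\beta_i-\lambda)$. This gives the last claim.

(b) By symmetry, suppose that $i$ is accepted.

For the lower bound, the second maximum does not increase, since $Y$ is unchanged and $V$ shrinks. For $S\subseteq V\setminus\{i\}$, the new first bracket is
$$f(X\cup\{i\}\cup S)-f(X\cup\{i\})-\lambda|S|.$$
By submodularity, it is at most the old bracket at $S$. It also equals the old bracket at $S\cup\{i\}$ minus $(\gamma-\lambda)$. So the first maximum falls by at least $(\gamma-\lambda)_+$.

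For the upper bound, take a maximizer $S$ of either old bracket, and use $S\setminus\{i\}$ in the new one. By (1),
$$f(X\cup S\cup\{i\})\ge f(X\cup S)-\theta,\qquad f(X\cup\{i\})\le f(X)+\theta,$$
$$f\big(Y\setminus(S\setminus\{i\})\big)\ge f(Y\setminus S)-\theta.$$
The first maximum therefore falls by at most $2\theta$, and the second by at most $\theta$.

(c) Let $B=(X,Y)$ be the starting box. Let $V$ consist of $E$ and the items decided by the second sequence. Applying (b) along that sequence, and (a) at its end, gives $\rho_{\lambda'}(B,V)\le3\theta\nu$.

Let $E^+$ and $E^-$ be the items of $E$ that the first sequence accepts and rejects. Deleting its other decisions can only increase the gains on $E$. Hence
$$f(X\cup E^+)-f(X)\ge\lambda|E^+|,\qquad f(Y\setminus E^-)-f(Y)\ge\lambda|E^-|.$$
This gives $\rho_{\lambda'}(B,V)\ge(\lambda-\lambda')|E|$, and the claim follows. ∎

### B.2 Choosing the helpers

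*Proof of Lemma 3.* Let $z_j$ be the number of slots of branch $j$. Put $\pi=128/m$ and
$$W(H)=\frac1{128n}\sum_{(i,J)}\big(|J\cap H|-128\big)^2+\frac1{\pi N}\sum_{j\in H}z_j.$$
If each branch joins $H$ independently with probability $\pi$, then each $|J\cap H|$ has mean $128$ and variance at most $128$. Thus $\mathbb E\,W\le2$.

Fix the memberships one at a time, never increasing the conditional expectation of $W$. For a bundle with $x$ chosen members and $y$ members not yet fixed, the conditional expectation of its square is $(x+\pi y-128)^2+y\pi(1-\pi)$. Fixing a branch affects only its own term and the bundles that contain it. The total work is therefore $O(nm+N)=O(N)$.

The resulting set has $W(H)\le2$. Hence $\sum_{j\in H}z_j\le2\pi N=256N/m$. Each unbalanced bundle contributes more than $32/n$ to $W$, so at most $n/16$ bundles are unbalanced. ∎

### B.3 One phase

*Proof of Proposition 2.* (a) We have $n_{u+1}\ge1$, and $n_v\le N<2^L$ for all $v$. Each failure of the test $n_{t+2}\le2n_t$ more than doubles the count, so there are at most $L-1$ failures. Hence $t+2\le u+2L+1$. Bernoulli's inequality then gives $\lambda_{t+2}\ge\theta\big(1-\frac{2L+1}{8L}\big)$, and so
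$$\lambda_{t+2}\ge\frac\theta2,\qquad\lambda_t-\lambda_{t+1}\ge\lambda_{t+1}-\lambda_{t+2}\ge\frac{\theta}{16L}.\tag{8}$$
The slots of a bundle are active, so they and their copies have size at most $\theta$. With (T1), (T2) and (8), this verifies the hypothesis of Proposition 1.

(b) The slots decided in the rehearsal are active at its end, since only the remainders of the last pass are frozen. Every other active slot has size at most $\lambda_{t+2}$ in the final scratch copies. Apply Lemma 2(b) along the $mn_{t+2}$ tentative decisions, and Lemma 2(a) at the end. For the real branches, this gives
$$\Psi_{t+2}\le3\theta mn_{t+2}\le6\theta mn.\tag{9}$$
Since $mn_{t+2}\le N$ and $\theta\le2\lambda_{t+2}$, we also get $\Psi_{t+2}\le6N\lambda_{t+2}$.

For the lower bound, take any kept bundle. In each of its $m$ real branches, its item has size greater than $\lambda_t$, because sizes there are at least those in the scratch copies. Taking singletons in Definition 2 gives $\Psi_{t+2}\ge m(\lambda_t-\lambda_{t+2})$. This is at least $\lambda_{t+2}$ because $m\ge8L$.

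(c) Let $r$ be the number of calls to Algorithm 3. They make $rm/4$ decisions at level $\ell$ and at most $32Lr$ decisions in helpers, all on slots of size at most $\theta$. We bound the number of skipped balanced bundles in terms of $r$.

The slots of a skipped bundle, and their copies, stay undecided until the end of the phase. Their sizes do not increase after the test. In the rehearsal, each of these slots was decided with gain greater than $\lambda_t$. We may therefore apply Lemma 2(c) to each branch of level $\ell$ outside $H$, and to each helper created in this phase. The first sequence is the rehearsal of that branch, or of the branch from which the helper was copied. The second consists of its real decisions in this phase.

*Failures of (T1).* A balanced bundle has $|J\setminus H|\ge m-192\ge3m/4$. If it fails (T1), at least $m/4$ of its slots at level $\ell$ have size at most $\lambda_{t+1}$. Summing Lemma 2(c) over the branches and using (8), the total number of such slots is at most
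$$\frac{3\theta\cdot rm/4}{\theta/(16L)}=12Lrm.$$
Bundles are disjoint, so at most $48Lr$ balanced bundles fail (T1).

*Failures of (T2).* A balanced bundle has at least $64$ helpers at each level. If it fails (T2), at least $32$ copies of its slots have size at most $\theta/4$. Since $\lambda_t-\theta/4\ge\theta/4$, the total number of such copies is at most
$$\frac{3\theta\cdot32Lr}{\theta/4}=384Lr.$$
So at most $12Lr$ balanced bundles fail (T2).

There are at least $n/2$ balanced bundles. Hence $n/2\le r+60Lr$, which gives $r\ge n/(128L)$.

By Proposition 1 and (T1), each call makes at least $m/24$ decisions at level $\ell$ with gain greater than $\lambda_{t+1}$. By Lemma 2(b) and (8), each of these lowers $\Psi_{t+2}$ by at least $\theta/(16L)$. No other operation raises $\Psi_{t+2}$. The total decrease is thus at least
$$\frac n{128L}\cdot\frac m{24}\cdot\frac\theta{16L}\ge\frac{6\theta mn}{2^{19}L^2}.$$
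Comparing with (9) proves (c). ∎

## Appendix C. Proof for the number of phases and slots

*Proof of Proposition 3.*

**Phases.** Suppose that level $\ell$ receives at most $N$ slots. Fix $t$, and consider the non-void phases of index $t$ in stage $\ell$. Since $\Psi_{t+2}$ is non-increasing throughout the stage, Proposition 2(b) and (c) bound their number by
$$1+2^{19}L^2\ln(6N)\le2^{19}L^3,$$
where we used $6N\le2^L$. By Proposition 2(a), every index satisfies $1\le t\le8L^2+2L\le10L^2$. There are $8L^2$ void phases. The stage therefore has at most $10\cdot2^{19}L^5+8L^2\le K$ phases.

**Slots.** We use induction on the level. Level $0$ receives fewer than $d$ slots. Let $k\ge1$, and suppose that each level $\ell<k$ receives at most $N$ slots. Then each stage $\ell<k$ has at most $K$ phases. Level $k$ receives slots only during these stages, and in two ways.

- Each phase creates at level $k$ at most two copies of each branch of $H$. By Lemma 3, these copies bring at most $LK\cdot512N/m=N/2$ slots in total.
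- Step 2(d) of stage $k-1$ creates two copies of each remaining slot, and all of these slots are frozen. Each phase freezes fewer than $m$ slots per item. This brings at most $2Kmd=N/2$ slots.

So level $k$ receives at most $N$ slots, which completes the induction.

**Running time.** Store $X$ and $\mathcal D\setminus Y$ as linked lists shared between copies, and index the slots both by branch and by item. A decision or a size evaluation then costs $O(1)$ queries and operations. Copying a branch takes time proportional to its number of slots.

A pass costs $O(N)$, so a rehearsal costs $O(LN)$. Choosing $H$, creating the helpers and testing all bundles also cost $O(LN)$. A call to Algorithm 3 sorts $O(m+L)=O(m)$ numbers, and a phase makes at most $N/m$ calls. Their total cost is $O(N\log m)=O(LN)$.

There are at most $LK$ phases, and the remaining steps of Solve cost $O(LN)$ in total. The whole run therefore costs $O(L^2KN)=O(dL^{18})$. ∎

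## Appendix D. Proofs of the corollaries

*Proof of Corollary 1.* Put $\zeta=\sigma\sqrt{2\log(2Q/\delta)/\tau}$. The learner simulates DG-RTC. When a set $A$ is first queried, it plays $A$ for $\tau$ rounds and records the average reward $\tilde f(A)$. It answers this query, and any later query for $A$, with
$$\hat f(A)=\tilde f(A)+2\zeta|A|(d-|A|).$$
If the simulation exceeds its query or time bound, or cannot execute an instruction, the learner stops it and commits to $\emptyset$. Otherwise it commits to the output $S$.

By the sub-Gaussian tail bound and a union bound, all recorded averages are within $\zeta$ of the true values with probability at least $1-\delta$. On this event, set $\tilde f=f$ on the sets that were never queried, and extend $\hat f$ by the same formula.

The second differences of $\tilde f$ in two distinct items are at most $4\zeta$, and those of the added term equal $-4\zeta$. Thus $\hat f$ is submodular. Since DG-RTC is deterministic, the simulation coincides with its run on $\hat f$, and so it is not interrupted. We have $f-\zeta\le\hat f\le f+\zeta+\zeta d^2/2$ and $f\ge0$. Theorem 1 applied to $\hat f$ gives
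$$f(S)\ge\Big(\frac12+\frac1{12d}\Big)f(A^*)-2\zeta-\frac{\zeta d^2}2\ge\Big(\frac12+\frac1{12d}\Big)f(A^*)-d^2\zeta.$$

If $\sigma=0$, the event is certain and $\zeta=0$. With $\tau=1$ there are at most $Q$ exploration rounds, each with regret at most $f(A^*)/2$. All later rounds have non-positive regret. ∎

*Proof of Corollary 2.* We use the reduction of Buchbinder et al. (2012). For valuations $v_1,v_2$, the welfare $f(S)=v_1(S)+v_2(\mathcal D\setminus S)$ is submodular. Non-negativity and monotonicity give $2\bar f\ge v_1(\mathcal D)+v_2(\mathcal D)\ge f(A^*)$. Theorem 1 then yields $f(S)\ge\big(\frac34+\frac1{24d}\big)f(A^*)$. ∎
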